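# Secret-Key Generation with Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two terminals observe $N$ samples of a finite memoryless source and generate a secret key by public discussion. We ask how much key is lost when one of them sees each sample once, keeps only $S$ bits between samples, and cannot read back the key bits it has output. For degraded sources of positive capacity, any fixed error $\delta\in(0,1)$ in variational distance, and $\log N\ll S\ll\sqrt N$, we prove that the longest key has length
$$N\,I(X;Y|Z)-(V+o(1))\,\frac{N}{2S}\ln\frac{N}{S^2}.$$
Here $V$ is the conditional variance of the information density given both legitimate observations. When $V>0$, the secret-key capacity of such a source is achievable if and only if $S/\log N\to\infty$. The upper bound holds for every finite source, even with unlimited interaction, free access to past public messages, and unlimited memory at the other terminal. If only the limited terminal may speak and the degraded source meets a support condition, the same formula holds with $V$ replaced by a sum of two conditional variances. The schemes that attain these limits use random hashing and exhaustive-search decoding.

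## I. Introduction

Two users who observe correlated random variables $X$ and $Y$ can distill a key that is secret from an eavesdropper who observes $Z$ and hears their discussion. For a degraded source $X\to Y\to Z$, the best rate is $I(X;Y|Z)$ [2], [3]. The price of a finite number of samples is also known: $N$ samples fall short of capacity by order $\sqrt N$ bits [4], [5]. Much less is known about the price of finite computing resources.

Chou, Bloch, and Abbe [1] reach capacity at low complexity with polar codes. Their encoder processes a long chain of short blocks and passes a secret seed from each block to the next. The chain may contain $2^{n^\alpha}$ blocks of length $n$, with $\alpha<1/2$, so the memory is polylogarithmic in the total number of samples. This raises the question of how much memory key generation needs, and of what a secret carried through time can accomplish.

We answer this question for two models, in the range $\log N\ll S\ll\sqrt N$ and for degraded sources of positive capacity.

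- **Interactive communication.** A terminal with $S$ bits of memory loses $(V+o(1))\frac{N}{2S}\ln\frac N{S^2}$ key bits, and no protocol loses less. The optimal constant can be approached while the other terminal uses $O(S)$ bits, provided $S\le N^{1/2-c}$ for some $c>0$.
- **One-way communication.** Under a support condition, the constant becomes $V_Y+V_Z$, with one term for reliability and one for secrecy. This exceeds $V$ whenever $V_Y>0$.

For comparison, a scheme that stores blocks of $\Theta(S)$ samples and treats them independently loses at least order $N/\sqrt S$ bits when $V>0$ and $\delta<1/2$ [4], [5]. Carrying a secret register therefore squares the gap to capacity, up to a logarithmic factor.

The closest results are the second-order analysis of Hayashi, Tyagi, and Watanabe [4] and the wiretap bounds of Yang, Schaefer, and Poor [6], neither of which constrains memory. Space-bounded extraction has been studied for arbitrary sources of given min-entropy [7] and for accumulating independent samples in a register [8]. The stream extractors of [9] mask the data with a precomputed string, and [10] studies communication between streaming parties. To our knowledge, the tradeoff between key length and a legitimate terminal's memory has not been determined before.

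Several ingredients are borrowed. Our encoder has the form of a duplex sponge [11] and is decoded as a random trellis code [12]. As in [1] and [13], one map produces both the public bits and the key. Variable-length reconciliation follows [4], and the converse uses a conditionally independent reference law as in [5]. The main new step is to apply that comparison locally in time, to a quantity that does not depend on the eavesdropper's noise and that telescopes over the protocol.

Section II defines the problem. Sections III and IV treat interactive and one-way communication. Section V gives an application to biometric and broadcast models, and the appendices prove three probabilistic lemmas.

## II. Secret-Key Generation with Limited Memory

All alphabets are finite, $\log$ has base two, and $\mathbb V$ is the variational distance, normalized to $[0,1]$. The triples $(X^t,Y^t,Z^t)$, $1\le t\le N$, are i.i.d. with law $p_{XYZ}$. For random variables $A,B$, we write $h(A|B)\triangleq-\log p_{A|B}(A|B)$, which is itself a random variable.

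**Definition 1.** A strategy with memory $S$ and key length $\ell$ starts from a constant state $\sigma_0$. Round $t=1,\dots,N$ has three steps.

1. Alice observes $X^t$ and Bob observes $Y^t$.
2. They exchange finitely many public messages. Alice's are randomized functions of $\sigma_{t-1}$, $X^t$, and all earlier public messages. Bob's are randomized functions of $Y^{1:t}$ and all earlier public messages.
3. From the same data, Alice draws a state $\sigma_t\in\{0,1\}^S$ and appends a possibly empty string to a write-only tape.

Her key $K$ consists of the first $\ell$ bits of the tape, padded with zeros if necessary. Bob forms $\widehat K$ from $Y^{1:N}$ and the whole transcript $\mathbf F$. The strategy is *one-way* if Bob sends nothing.

All rules may depend on $N$ and $t$, and their description is not counted as memory. With $q_{K\widehat K}$ the law of two equal uniform $\ell$-bit strings, performance is measured by
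$$\mathbf D\triangleq\mathbb V\big(p_{K\widehat KZ^{1:N}\mathbf F},\;q_{K\widehat K}\,p_{Z^{1:N}\mathbf F}\big).$$

**Definition 2.** The largest key length attainable with memory $S$ and $\mathbf D\le\delta$ is $\ell(N,S,\delta)$. For one-way strategies it is $\ell^\to(N,S,\delta)$.

Unless stated otherwise, the source and $\delta\in(0,1)$ are fixed, $N\to\infty$, and
$$S/\log N\to\infty,\qquad S^2/N\to0.\tag{1}$$
Set
$$\Lambda\triangleq\ln\frac N{S^2},\qquad \varepsilon\triangleq\frac{\Lambda}{2S},\qquad\Delta\triangleq N\varepsilon .$$
Then $\Lambda\to\infty$, $\varepsilon\to0$, and each of $S$, $\sqrt N$, $N/S$ is $o(\Delta)$. In particular, a sum of at most $N$ bounded i.i.d. variables is within $o(\Delta)$ of its mean with probability $1-o(1)$.

The quantity $\Delta$ comes from two facts about random walks, proved in Appendix A. They are small-drift relatives of classical results on the maximum of a queue [14].

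**Lemma 1.** Let $\xi_1,\dots,\xi_N$ be i.i.d. copies of a fixed bounded variable with mean zero and variance $v$. Let $u,\lambda>0$ be constants with $\lambda u>v$. With probability $1-o(1)$, every interval $I$ satisfies $\sum_{t\in I}(\xi_t+u\varepsilon)\ge-\lambda S$.

For $v\ge0$, let $J\triangleq\max(1,\lceil v\Delta/S\rceil)$. The *$v$-windows* are the intervals $I_j=(t_{j-1},t_j]$, $1\le j\le J$, where $t_j\triangleq\lfloor jN/J\rfloor$.

**Lemma 2.** Let $\xi_1,\dots,\xi_N$ be bounded by a constant and, given a random variable $\Gamma$, independent with mean zero. Suppose that the variables $\operatorname{Var}(\xi_t|\Gamma)$ are i.i.d. with fixed mean $v$. Let $d_1,\dots,d_J$ be functions of $\Gamma$. Let $S'=S+o(S)$ if $v>0$, and $S'=o(\Delta)$ if $v=0$. Then, for every $\eta>0$,
$$\mathbb P\Big[\sum_jd_j\le(v-\eta)\Delta\ \text{ and }\ \sum_{t\in I_j}\xi_t\ge-d_j-S'\text{ for all }j\Big]\to0 .$$

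## III. Model 1: Interactive Public Communication

### A. Secret-key generation model

In this model both terminals may speak. Define
$$\imath(x,y,z)\triangleq\log\frac{p(x,y|z)}{p(x|z)p(y|z)},\qquad C\triangleq I(X;Y|Z),$$
$$V\triangleq\mathbb E\big[\operatorname{Var}(\imath(X,Y,Z)\,|\,X,Y)\big].$$
For a degraded source, $\imath=h(X|Z)-h(X|Y)$, and $C=H_Z-H_Y$ is the secret-key capacity [2], [3], where $H_Y\triangleq H(X|Y)$ and $H_Z\triangleq H(X|Z)$.

With unlimited memory, the second-order term involves the full variance of $\imath$ [4]. Here the terminals can follow the fluctuations that they see by changing when they output key bits. Only the fluctuations hidden from both must be absorbed by memory, and $V$ measures those.

### B. Coding scheme

Let the source be degraded with $C>0$. Alice hashes each sample into a secret register and draws bits from it slightly more slowly than entropy enters. The register supplies the missing entropy during stretches in which Eve's observations are unusually good.

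*Parameters.* Fix $u>V$ and a small $\eta>0$ such that
$$\lambda\triangleq1-3\eta(H_Z+1)>0,\qquad\lambda(u-\eta)>V.$$
Let $\gamma\triangleq\lceil4\log N\rceil$ and $n^*\triangleq\lceil\eta(H_Z+1)S\rceil$. The register $\omega$ has $S_0=S-O(\log N)$ bits.

*Seed.* We use a standard consequence of Slepian–Wolf coding and privacy amplification [16, Ch. 17]. For some $c>0$ and all large $n$, a one-way block protocol turns $n$ samples into $\lfloor nC/2\rfloor$ key bits with $\mathbf D\le2^{-cn}$. Repeating it with $n=\lceil\gamma/c\rceil$ fills $\omega$ from the first $N_0=O(S)$ samples, using $O(\log N)$ extra bits of memory. The last $N_0$ samples are reserved for Section IV.

*Blocks.* Let $L_0\triangleq\lceil\gamma/(\eta\varepsilon)\rceil$. From the remaining samples, form $k\triangleq\lfloor(N-2N_0)/L_0\rfloor$ blocks of length $L\triangleq\lfloor(N-2N_0)/k\rfloor\in[L_0,2L_0]$. Then
$$\frac\gamma L\le\eta\varepsilon,\quad k\gamma\le\eta\Delta,\quad kL=N-o(\Delta),\quad\varepsilon L=o(S),\quad L\log N=o(S^2).\tag{2}$$
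The last estimate amounts to $\log^2N=o(S\Lambda)$. If $S\le N^{1/4}$, this follows from $\Lambda\ge\frac12\ln N$ and (1). Otherwise it is immediate.

Set $a\triangleq\eta S/L$, which is less than one, and
$$\rho\triangleq(1-a)H_Y,\quad\rho'\triangleq(1-a)C,\quad m_0\triangleq\lfloor L\rho\rfloor,\quad n_0\triangleq m_0+\lfloor L\rho'\rfloor.$$

A block consists of $L$ *sample steps* and one *closing step*, which takes place in the same round as the last sample. Every step has its own hash function
$$f:\{0,1\}^{S_0}\times\mathcal X\to\{0,1\}^{S_0}\times\{0,1\}^{n^*}.$$
These functions are drawn independently from a family whose values are uniform and pairwise independent.

For an interval $I$ of steps, let $x^I$ be the samples read in $I$. Let $\pi(I)$ be the number of hash bits made public in $I$, let $r(I)$ be the number of public and key bits together, and let $b(I)$ be the number of blocks that $I$ meets. There are at most $4N^2$ intervals.

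Put $g(x,y)\triangleq\mathbb E[h(X|Z)\,|\,X=x,Y=y]$. For a block $(x,y)=(x^{1:L},y^{1:L})$, define
$$m(x,y)\triangleq\Big\lceil\gamma+\max_{0\le i\le L}\big\{h(x^{i+1:L}|y^{i+1:L})-m_0+\lfloor i\rho\rfloor\big\}\Big\rceil,\tag{3}$$
$$n(x,y)\triangleq\Big\lfloor\sum_{i=1}^L g(x^i,y^i)-u\varepsilon L\Big\rfloor-n_0.\tag{4}$$
Call $x$ *admissible* for $y$ if every interval $I$ of sample steps in the block satisfies
$$h(x^I|y^I)\le\pi(I)+S_0-\gamma.\tag{5}$$

**Algorithm 1: Alice's encoding of one block**

1. For $i=1,\dots,L$, set $(\omega,o)\leftarrow f(\omega,x^i)$. Publish the first $\lfloor i\rho\rfloor-\lfloor(i-1)\rho\rfloor$ bits of $o$. Append the next $\lfloor i\rho'\rfloor-\lfloor(i-1)\rho'\rfloor$ bits to the key.
2. In the closing step, set $(\omega,o)\leftarrow f(\omega,x_0)$ for a fixed symbol $x_0$. Publish the bits of $o$ one at a time until Bob stops her, say after $m$ bits.
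3. Receive $n$ from Bob, and append bits $m+1,\dots,n$ of $o$ to the key.

**Algorithm 2: Bob's decoding of one block**

1. Store $y^{1:L}$ and the public bits of the block.
2. After the $i$-th closing bit, search for an admissible $\hat x$ with $m(\hat x,y)=i$ that reproduces all public bits of the block from the initial register of the block.
3. On finding one, stop Alice and announce $n(\hat x,y)$. Compute the key bits and the new register from $\hat x$.

If Bob finds no candidate, or if $0\le m\le n\le n^*$ fails, the terminals continue arbitrarily.

**Theorem 1.** Assume (1) and fix $\delta\in(0,1)$.

(a) For every source, $\ell(N,S,\delta)\le NC-(V-o(1))\Delta$.

(b) If $X\to Y\to Z$ and $C>0$, then
$$\ell(N,S,\delta)=NC-(V+o(1))\frac N{2S}\ln\frac N{S^2}.$$
For every $V'>V$, Algorithms 1 and 2 with suitable parameters and hash functions generate $\lfloor NC-V'\Delta\rfloor$ bits with $\mathbf D\to0$. Bob keeps $O(S\log N/\Lambda)$ bits between rounds, and neither terminal rereads the transcript or its key.

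Since $\mathbf D$ and $\imath$ are symmetric in the two terminals, part (a) also applies when the memory limit is placed on Bob.

**Corollary 1.** Let the source be degraded with $V>0$, and fix $\delta\in(0,1)$.

(a) For an arbitrary sequence $S$, we have $\ell(N,S,\delta)/N\to C$ if and only if $S/\log N\to\infty$.

(b) If $e_N\to0$ and $Ne_N^2\to\infty$, the least memory that attains rate $C-e_N$ is $(1+o(1))\frac V{2e_N}\ln(Ne_N^2)$.

*Proof.* Note that $V>0$ implies $C>0$, and that $\ell$ is nondecreasing in $S$. For sufficiency in (a), apply Theorem 1 to $\min(S,\lfloor N^{1/4}\rfloor)$. The rate cannot exceed $C+o(1)$ by [5].

For necessity, suppose that $S=O(\log N)$ along a subsequence while $\theta_N\triangleq\max(C-\ell/N,1/\log N)\to0$. Along that subsequence, the memory $\lceil\log N/\sqrt{\theta_N}\rceil$ eventually exceeds $S$, and it satisfies (1). Theorem 1(a) gives $\theta_N\ge c\sqrt{\theta_N}$ for some $c>0$, a contradiction.

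For (b), any fixed positive multiple of the stated memory satisfies (1) and has $\Lambda\sim\ln(Ne_N^2)$. Apply Theorem 1(b) to multiples slightly above and below one. ∎

### C. Analysis of the coding scheme: achievability in Theorem 1

The seed comes from $O(S)$ independent runs, each with error at most $N^{-4}$. At a cost of $o(1)$ in $\mathbf D$, we treat it as shared, uniform, and independent of everything else.

We analyze an *ideal execution*. In it, the closing lengths $T_j=(m,n)$ of block $j$ are given by (3) and (4) evaluated at the true samples, and are replaced by $(0,0)$ unless $0\le m\le n\le n^*$. Thus $T_j$ depends only on the samples of block $j$.

#### 1) Preliminary result

**Lemma 3.** With probability $1-o(1)$, no $T_j$ is replaced, every true block is admissible, and every interval $I$ of steps satisfies
$$r(I)+\gamma\,b(I)-h(X^I|Z^I)\le S_0-\gamma.\tag{6}$$

*Proof.* By Hoeffding's inequality and (2), with probability $1-o(1)$ the sums of $h(X^t|Y^t)$ and of $g(X^t,Y^t)$ over all intervals of length at most $L$ are within $O(\sqrt{L\log N})=o(S)$ of their means. We work on this event.

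Since $aL=\eta S$, every block has $m=\eta H_YS+o(S)$ and $n=\eta H_ZS+o(S)$. Also $m\ge\gamma$, so no pair is replaced. For an interval of sample steps in one block, $h(X^I|Y^I)-\pi(I)\le\eta H_YS+o(S)$, which gives (5).

A general interval consists of whole blocks and at most two partial blocks. A whole block emits at most $\sum(g(X^t,Y^t)-u\varepsilon)$ bits, where the sum runs over its samples. A partial block exceeds the corresponding sum by at most $n^*+o(S)$. If $I$ contains $|I|$ samples, then $\gamma b(I)\le\eta\varepsilon|I|+2\gamma$ by (2). Hence the left side of (6) is at most
$$-\sum_{t\in I}\big(\xi_t+(u-\eta)\varepsilon\big)+2n^*+o(S),\qquad\xi_t\triangleq h(X^t|Z^t)-g(X^t,Y^t).$$
The $\xi_t$ are i.i.d. with mean zero and variance $V$. By Lemma 1, with probability $1-o(1)$ this is at most $\lambda S+2n^*+o(S)\le S_0-\gamma$ for all $I$. ∎

#### 2) Key length

By (3), a block publishes $m_0+m\le h(x|y)+\gamma+1+R$ hash bits, where
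$$R\triangleq\max_{0\le i\le L}\big\{i\rho-h(x^{1:i}|y^{1:i})\big\}.$$
If $H_Y=0$, then $R=0$. Otherwise $R$ is the maximum of a walk with bounded steps and drift $-aH_Y$. Hoeffding's lemma and the maximal inequality for nonnegative supermartingales give $\mathbb P[R\ge s]\le e^{-cas}$ for a constant $c>0$. The expected sum of the $R_j$ over all blocks is therefore $O(k/a)=O(N/S)=o(\Delta)$.

By (2), (4), and Markov's inequality, with probability $1-o(1)$ the number of key bits is at least
$$\sum_t\big(g(X^t,Y^t)-h(X^t|Y^t)\big)-u\Delta-k(\gamma+2)-\sum_jR_j\ \ge\ NC-(u+2\eta)\Delta.$$

#### 3) Reliability

Consider an interval $I$ that starts with a sample step, and a string $x^I$ that satisfies (5) and differs from $X^I$ in its first symbol. Run the hash functions on $x^I$ from the true register. We say that $x^I$ *merges* if it reproduces the public hash bits of $I$, and its register first returns to the true one after the last step of $I$.

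**Lemma 4.** The probability that some string merges is at most $4N^2\,2^{-\gamma}$.

*Proof.* Condition on the source. In a merge, the two runs evaluate the hash function at different arguments in every step of $I$. A given string therefore merges with probability at most $2^{-\pi(I)-S_0}$. At most $2^{\pi(I)+S_0-\gamma}$ strings satisfy (5). Sum over $I$. ∎

Now consider the first block in which Bob accepts a wrong $\hat x$, and let $i+1$ be its first wrong position. Unless there is a merge, the two runs have different arguments from step $i+1$ through the closing step. By (3), the probability that this happens and all required public bits agree is at most
$$2^{-(m_0-\lfloor i\rho\rfloor)-m(\hat x,y)}\le2^{-\gamma}\,p(\hat x^{i+1:L}|y^{i+1:L}).$$
Summing over suffixes, positions, and blocks gives at most $N2^{-\gamma}$. By Lemma 3, the true block is accepted unless a wrong one is. Hence, with probability $1-o(1)$, the real and ideal executions coincide and $\widehat K=K$.

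#### 4) Key uniformity and secrecy

Let $O$ be the string of all public hash bits and key bits in the ideal execution. Let $E\triangleq(Z^{1:N},T_1,\dots,T_k)$, which determines the length $r$ of $O$ and the role of each bit.

**Lemma 5.** If (6) holds for all $I$ with probability $1-o(1)$, then the law of $O$ given $E$ and the hash functions is at expected distance $o(1)$ from uniform.

*Proof.* Except with probability $k(n^*+1)^22^{-\gamma}=o(1)$, each $T_j$ has conditional probability at least $2^{-\gamma}$ given Eve's samples in block $j$. Fix such a value of $E$. The blocks remain independent given $E$, so for disjoint intervals $I_1,\dots,I_d$,
$$\mathbb P\big[X^{I_i}=x^{I_i}\text{ for all }i\,\big|\,E\big]\le\prod_{i=1}^d2^{\gamma b(I_i)-h(x^{I_i}|z^{I_i})}.\tag{7}$$
Let $\mathcal G$ be the set of input sequences that satisfy (6) for all $I$, and let $P_{\mathcal G}$ be its conditional probability. For given hash functions, let $Q(o)$ be the conditional probability that the input lies in $\mathcal G$ and $O=o$.

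Run the same hash functions on two conditionally independent inputs with independent seeds. Then $\mathbb E\sum_oQ(o)^2$ is the probability that both inputs lie in $\mathcal G$ and the outputs agree. We split this event according to the set of steps at which the two runs have the same argument. Let $I_1,\dots,I_d$ be the maximal intervals of that set.

At every other step, the two hash values are independent and uniform. Moreover, the registers must agree just before each $I_i$. This costs a factor $2^{-S_0}$, coming from the preceding step or, if $I_i$ starts at the first step, from the seeds. Given the inputs, the probability of this pattern together with equal outputs is thus at most
$$2^{-r}\prod_{i=1}^d2^{r(I_i)-S_0}.$$
It is zero unless the inputs agree on every $I_i$.

Average over the second input using (7), and apply (6) to the first. Each pattern with $d\ge1$ contributes at most $2^{-r}2^{-d\gamma}$. The empty pattern contributes at most $2^{-r}P_{\mathcal G}^2$. Hence
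$$2^r\,\mathbb E\sum_oQ(o)^2\le P_{\mathcal G}^2+\sum_{d\ge1}(4N^22^{-\gamma})^d\le P_{\mathcal G}^2+8N^{-2}.$$
Since $\sum_oQ(o)=P_{\mathcal G}$, the Cauchy–Schwarz inequality gives $\mathbb E\sum_o|Q(o)-2^{-r}P_{\mathcal G}|\le\sqrt8/N$. The expected distance from uniform is at most $1-P_{\mathcal G}+\sqrt2/N$. Average over $E$. ∎

Apart from the seed phase, the ideal transcript is a function of $E$ and the public part of $O$. Together with the bounds on length and reliability, Lemma 5 shows that the average of $\mathbf D$ over the hash functions tends to zero. Fix hash functions that do as well as the average, and choose $u,\eta$ with $u+2\eta<V'$.

#### 5) Memory

Between rounds, Alice holds $\omega$ and $O(\log N)$ further bits, for a total of at most $S$. Bob holds a register and one block with its public bits, which takes $O(S+L)=O(S\log N/\Lambda)$ bits. This proves achievability. ∎

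### D. Converse: proof of Theorem 1(a)

The source is now arbitrary. Consider any strategy with $\ell=O(N)$. For $t<N$, let $K_t$ be the tape after round $t$, truncated to at most $\ell$ bits, and set $K_N\triangleq K$. Let $\tau_t$ be the length of $K_t$, and let $\mathbf F_t$ be the transcript through round $t$. For $s\le t$, define
$$A_t\triangleq(K_t,\sigma_t),\qquad E_{s,t}\triangleq(Z^{s+1:t},\mathbf F_t),\qquad\beta_t\triangleq h(A_t|Y^{1:t},\mathbf F_t),$$
$$\mu_{s,t}\triangleq h(A_t|E_{s,t})-h(A_t|Y^{1:t},E_{s,t}).$$
Write $\imath_t\triangleq\imath(X^t,Y^t,Z^t)$. In this subsection, $\gamma=c\log N$ for any constant $c\ge4$. By Markov's inequality, any conditional law $q$ satisfies
$$\mathbb P\big[q(A|B)>2^\gamma p(A|B)\big]\le2^{-\gamma}.\tag{8}$$

#### 1) Preliminary results

The first lemma says that $\mu$ grows no faster than the information density of the source.

**Lemma 6.** For $s\le t<t'$, except with probability $4\cdot2^{-\gamma}$,
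$$\mu_{s,t'}\le\mu_{s,t}+\sum_{t<i\le t'}\imath_i+4\gamma.$$

*Proof.* Let $\Omega$ consist of $(A_t,Y^{1:t},E_{s,t})$ and all samples, messages, states, and outputs of rounds $t+1,\dots,t'$. Let $p$ be its law. Define a second law $q$ in three stages:

- Draw $E_{s,t}$ as under $p$, and then draw $A_t$ and $Y^{1:t}$ independently from their conditional laws given $E_{s,t}$.
- Draw the new samples from $p_Zp_{X|Z}p_{Y|Z}$.
- Run the strategy.

The rules of the strategy cancel in the likelihood ratio, so
$$\log\frac{p(\Omega)}{q(\Omega)}=\mu_{s,t}+\sum_{t<i\le t'}\imath_i.$$
Put $(A,B,E)\triangleq(A_{t'},Y^{1:t'},E_{s,t'})$, which is a function of $\Omega$. For fixed $E$, the probability $q(\Omega)$ is a function of Alice's variables times a function of $B$. Thus $A$ and $B$ are independent given $E$ under $q$, and
$$q(\Omega)=q(E)\,q(A|E)\,q(B|E)\,q(\Omega|A,B,E),$$
$$p(\Omega)=2^{\mu_{s,t'}}\,p(E)\,p(A|E)\,p(B|E)\,p(\Omega|A,B,E).$$
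Apply (8) to each of the four pairs of factors. ∎

The second lemma turns secrecy and reliability into bounds that hold at all times simultaneously.

**Lemma 7.** If $\mathbf D\le\delta$, then with probability at least $1-\delta-o(1)$, for all $s\le t$,
$$\tau_t-\gamma\le h(A_t|E_{s,t})\le\tau_t+S+\gamma,\tag{9}$$
$$h(A_t|Y^{1:t},E_{s,t})\le\beta_t+\gamma,\qquad0\le\beta_t\le S+2\gamma.\tag{10}$$

*Proof.* At most $2^{\tau+S}$ values of $A_t$ have $\tau_t=\tau$. So the upper bound in (9) fails with probability at most $(\ell+1)2^{-\gamma}$ for each pair $(s,t)$. The first bound in (10) follows from (8).

Consider the test on $(K,\widehat K,Z^{1:N},\mathbf F)$ that accepts when $K=\widehat K$ and every prefix $K^{1:\tau}$, $0\le\tau\le\ell$, satisfies
$$2^\tau\,p_{K_t|E_{s,t}}(K^{1:\tau}|E_{s,t})\le2^\gamma\quad\text{for all }s\le t.$$
Under $q_{K\widehat K}\,p_{Z^{1:N}\mathbf F}$, the sum over $\tau$ of the left side has expectation one. Under that law, the test therefore rejects with probability at most $(N+1)^22^{-\gamma}$. Under the true law, it accepts with probability at least $1-\delta-o(1)$. Since $K_t$ is a prefix of $K$, acceptance gives $h(A_t|E_{s,t})\ge h(K_t|E_{s,t})\ge\tau_t-\gamma$.

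Finally, write
$$\beta_t=h(\sigma_t|Y^{1:t},\mathbf F_t)+h(K_t|\sigma_t,Y^{1:t},\mathbf F_t).$$
The first term exceeds $S+\gamma$ with probability at most $2^{-\gamma}$. Because the tape is write-only, $\widehat K$ is independent of $K_t$ given $(\sigma_t,Y^{1:t},\mathbf F_t)$. So the probability that $K_t$ is a prefix of $\widehat K$ while the second term exceeds $\gamma$ is at most $(\ell+1)2^{-\gamma}$. On acceptance, $K_t$ is such a prefix. A union bound over $s$ and $t$ finishes the proof. ∎

#### 2) Bound on the key length

Suppose that, for some $\eta>0$ and infinitely many $N$, a strategy has $\mathbf D\le\delta$ and $\ell\ge NC-(V-2\eta)\Delta$. Shortening the key does not increase $\mathbf D$, so we may assume $\ell=O(N)$.

Let $\Gamma$ collect all variables of Alice and Bob. Given $\Gamma$, the $Z^t$ are independent with laws $p(\cdot|X^t,Y^t)$. Define
$$\bar\imath_t\triangleq\mathbb E[\imath_t|X^t,Y^t],\qquad\xi_t\triangleq\imath_t-\bar\imath_t,\qquad\nu_t\triangleq\tau_t-\beta_t.$$
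The $\xi_t$ satisfy the hypotheses of Lemma 2 with $v=V$, and $\nu_t$ is a function of $\Gamma$.

Let $I_j=(t,t']$ be a $V$-window. By (9) and (10),
$$\mu_{t,t}\le\nu_t+S+\gamma,\qquad\mu_{t,t'}\ge\nu_{t'}-2\gamma.$$
Lemma 6 with $s=t$ then gives
$$\sum_{i\in I_j}\xi_i\ge-d_j-(S+7\gamma),\qquad d_j\triangleq\sum_{i\in I_j}\bar\imath_i-(\nu_{t'}-\nu_t).$$
The $d_j$ are functions of $\Gamma$, and their sum telescopes:
$$\sum_jd_j=\sum_{i=1}^N\bar\imath_i-\ell+\beta_N\le(V-\eta)\Delta.$$
All of these inequalities hold together with probability at least $1-\delta-o(1)$. This contradicts Lemma 2. ∎

## IV. Model 2: One-Way Public Communication

### A. Secret-key generation model

Now only Alice speaks, as in the two-terminal schemes of [1]. Define
$$g_Y(x)\triangleq\mathbb E[h(X|Y)\,|\,X=x],\qquad V_Y\triangleq\mathbb E\big[\operatorname{Var}(h(X|Y)\,|\,X)\big],$$
and define $g_Z$ and $V_Z$ in the same way. The law of total variance gives $V\le V_Z$ for degraded sources.

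Call the source *regular* if, for every $x$, the support of $p_{YZ|X=x}$ is a product set. This holds when $p_{XYZ}$ has full support, when $Z$ is constant, and when $Y=X$.

### B. Coding scheme

Without feedback, the register must also absorb stretches in which Bob's observations are unusually bad. Fix $u>V_Z$ and $w>V_Y$. Take $\eta$ so small that $\lambda>0$, $\lambda(u-\eta)>V_Z$, and $\lambda w>V_Y$. We make three changes to Section III-B.

1. Alice computes and announces the closing lengths herself:
$$m=\Big\lceil\sum_{i=1}^Lg_Y(x^i)+w\varepsilon L\Big\rceil-m_0,\qquad n=\Big\lfloor\sum_{i=1}^Lg_Z(x^i)-u\varepsilon L\Big\rfloor-n_0.$$
She uses $(0,0)$ unless $0\le m\le n\le n^*$. Counting the symbols of the block takes $O(\log N)$ bits.
2. The last $N_0$ samples generate a second seed, $O(\log N)$ bits at a time. Alice uses it as a one-time pad to send her final register.
3. Bob decodes once, at the end. He looks for a sequence that satisfies (5) on every interval of steps and reproduces both the public hash bits and the final register.

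**Theorem 2.** Assume (1) and fix $\delta\in(0,1)$. If the source is degraded and regular and $C>0$, then
$$\ell^\to(N,S,\delta)=NC-(V_Y+V_Z+o(1))\frac N{2S}\ln\frac N{S^2}.$$
The lower bound on $\ell^\to$ holds without regularity and with $\mathbf D\to0$.

**Example 1.** Let $X$ be a uniform bit. Let $X\to Y$ and $Y\to Z$ be binary symmetric channels with crossover probabilities $p,q\in(0,\frac12)$, and put $\bar p\triangleq p+q-2pq$. Then
$$V=q(1-q)\log^2\tfrac{1-\bar p}{\bar p},\qquad V_Y=p(1-p)\log^2\tfrac{1-p}p,\qquad V_Z=\bar p(1-\bar p)\log^2\tfrac{1-\bar p}{\bar p}.$$
For $p=0.05$ and $q=0.2$, one-way communication loses about $2.9$ times as many key bits as interactive communication.

### C. Analysis of the coding scheme: achievability in Theorem 2

As before, we treat both seeds as ideal, so the encrypted register is independent of $(O,E)$. With probability $1-o(1)$, sums of $g_Y$ and $g_Z$ over intervals of length at most $L$ are within $o(S)$ of their means. No pair $(m,n)$ is then replaced. (If $H_Y=0$, note that $m=\lceil w\varepsilon L\rceil\ge0$.)

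*Key length.* A block gives at least $\sum_i(g_Z(x^i)-g_Y(x^i))-(u+w)\varepsilon L-2$ key bits. The total is at least $NC-(u+w+o(1))\Delta$ with probability $1-o(1)$.

*Reliability.* Splitting an interval into whole and partial blocks as in Lemma 3 gives
$$\pi(I)\ge\sum_{t\in I}\big(g_Y(X^t)+w\varepsilon\big)-2n^*-o(S).$$
Apply Lemma 1 to $g_Y(X^t)-h(X^t|Y^t)$, which has variance $V_Y$. With probability $1-o(1)$, the true sequence satisfies (5) on all intervals. A wrong sequence accepted by Bob ends in the true register, so it contains a merging string. Lemma 4 bounds the probability of this event.

*Key uniformity and secrecy.* The proof of (6) applies with $g_Z$ and $V_Z$ in place of $g$ and $V$. Each pair $(m,n)$ still depends only on its own block, so Lemma 5 applies unchanged.

Fix good hash functions, and let $u\downarrow V_Z$ and $w\downarrow V_Y$. ∎

### D. Converse in Theorem 2

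We must show that the two losses add. For this we separate Bob's noise from Eve's by thresholds that depend only on Alice's variables. The tool is a form of reverse hypercontractivity [15], proved in Appendix B for completeness.

**Lemma 8.** For a regular source there is a constant $c_0\ge1$ such that, conditionally on any value of $X^{1:N}$ and for all sets $\mathcal A,\mathcal B$,
$$\mathbb P[Y^{1:N}\in\mathcal A,\ Z^{1:N}\in\mathcal B]\ge\big(\mathbb P[Y^{1:N}\in\mathcal A]\;\mathbb P[Z^{1:N}\in\mathcal B]\big)^{c_0}.$$

Suppose that, for some $\eta>0$ and infinitely many $N$, a one-way strategy has $\mathbf D\le\delta$ and $\ell\ge NC-(V_Y+V_Z-3\eta)\Delta$. Again we may assume $\ell=O(N)$. Use the notation of Section III-D with $\gamma=(4c_0+1)\log N$.

Let $\Gamma$ now collect Alice's samples, states, outputs, and messages. Since Bob is silent, the pairs $(Y^t,Z^t)$ are independent given $\Gamma$, with laws $p(\cdot,\cdot|X^t)$. Put $\alpha_t\triangleq h(A_t|E_{0,t})$. Degradedness gives $\mu_{0,t}=\alpha_t-\beta_t$.

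Call the intervals in the common refinement of the $V_Y$-windows and the $V_Z$-windows *cells*. For a cell $(t,t']$, set
$$U\triangleq\beta_{t'}-\beta_t-\sum_{t<i\le t'}h(X^i|Y^i),\qquad U'\triangleq\alpha_{t'}-\alpha_t-\sum_{t<i\le t'}h(X^i|Z^i).$$
Given $\Gamma$, the variable $U$ depends only on $Y^{1:N}$, and $U'$ only on $Z^{1:N}$. Lemma 6 with $s=0$ gives $\mathbb P[U'>U+4\gamma]\le4\cdot2^{-\gamma}$.

Let $\phi=\phi(\Gamma)$ be the least number with $\mathbb P[U\le\phi\,|\,\Gamma]\ge N^{-2}$. Then $\mathbb P[U<\phi]\le N^{-2}$. Lemma 8, applied to the events $\{U\le\phi\}$ and $\{U'>\phi+4\gamma\}$, gives
$$\mathbb P[U'>\phi+4\gamma\,|\,\Gamma]\le N^2\,\mathbb P[U'>U+4\gamma\,|\,\Gamma]^{1/c_0}.$$
By Jensen's inequality, the right side has expectation at most $N^{-2}$ for $N\ge4$. So, with probability $1-o(1)$, every cell satisfies $U\ge\phi$ and $U'\le\phi+4\gamma$.

Take a window $I=(t,t']$ made of $M$ cells, and let $\Phi$ be the sum of their thresholds. Add the cell inequalities and use (9) and (10). For a $V_Y$-window, this gives
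$$\sum_{i\in I}\big(g_Y(X^i)-h(X^i|Y^i)\big)\ge-d^Y-(S+2\gamma),\qquad d^Y\triangleq-\Phi-\sum_{i\in I}g_Y(X^i).$$
For a $V_Z$-window, it gives
$$\sum_{i\in I}\big(h(X^i|Z^i)-g_Z(X^i)\big)\ge-d^Z-\big(S+(4M+2)\gamma\big),$$
$$d^Z\triangleq\Phi+\sum_{i\in I}g_Z(X^i)-(\tau_{t'}-\tau_t).$$
If $V_Z>0$, then $M=O(1)$ for every $V_Z$-window. If $V_Z=0$, then $M=O(\Delta/S)$ and $M\gamma=o(\Delta)$. Both families of inequalities thus have the form required by Lemma 2.

When we sum over both families, the thresholds cancel:
$$\sum d^Y+\sum d^Z=\sum_{i=1}^N\big(g_Z(X^i)-g_Y(X^i)\big)-\ell\le(V_Y+V_Z-2\eta)\Delta.$$
Hence, with probability at least $1-\delta-o(1)$, all window inequalities hold and either $\sum d^Y\le(V_Y-\eta)\Delta$ or $\sum d^Z\le(V_Z-\eta)\Delta$. By Lemma 2, each of these two cases has probability $o(1)$, a contradiction. ∎

## V. Application to Biometric and Broadcast Models

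In the generated-secret biometric system of [1, Sec. VII], an encoder reads an enrollment sequence and emits helper data and a secret. Without a constraint on privacy leakage, this is Model 2 with $Z$ constant. Such a source is regular and has $V=V_Z=0$.

**Corollary 2.** Let $Z$ be constant and $I(X;Y)>0$. Under (1), for fixed $\delta\in(0,1)$,
$$\ell^\to=N\,I(X;Y)-(V_Y+o(1))\Delta,\qquad\ell=N\,I(X;Y)-o(\Delta).$$

Feedback therefore removes the whole term of order $\Delta$ in this setting.

The first formula also covers the binary broadcast model of [1, Sec. V] with a fixed number of receivers, when only the central terminal speaks and it has memory $S$. Take $Y$ to be the noisiest receiver, and assume $I(X;Y)>0$. The converse applies to that receiver. Every other receiver can degrade its observations to the same law and run the same decoder.

## VI. Conclusion

For degraded sources of positive capacity and $\log N\ll S\ll\sqrt N$, we have determined the term of order $\frac NS\ln\frac N{S^2}$ in the optimal key length. The result holds with interaction and, for regular sources, with one-way communication. The carried seed, used in [1] to encrypt part of the public message, has a second role here: it is a reserve against noise that the terminals cannot observe.

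The achievability results have three limitations. They use variational distance, whereas [1] requires vanishing mutual information. Their hash functions are chosen by averaging. Their decoders use exhaustive search. Whether polar codes can attain the same constants with fast decoding remains open, as do the case $S=\Theta(\sqrt N)$ and the one-way problem with limited memory at Bob.

## Appendix A: Proofs for Section II

### A. Proof of Lemma 1

Choose $\lambda'<\lambda$ and $v'$ with $v<v'<\lambda'u$. Put $\theta\triangleq2u\varepsilon/v'$ and $W_t\triangleq\sum_{i\le t}(\xi_i+u\varepsilon)$. Since $\theta\to0$, for large $N$ we have
$$\ln\mathbb Ee^{-\theta\xi_1}\le\theta^2v'/2=\theta u\varepsilon.$$
So $e^{-\theta W_t}$ is a supermartingale. From a fixed starting time, $W$ ever falls by $\lambda'S$ with probability at most $e^{-\theta\lambda'S}=e^{-\Lambda\lambda'u/v'}$.

Mark the multiples of $\lceil\zeta S^2/\Lambda\rceil$, where $\zeta>0$ is a small constant. The drift accumulated strictly before the next mark is at most $\zeta uS/2$. By Hoeffding's maximal inequality, for $\zeta$ small enough, $W$ rises by $(\lambda-\lambda')S$ from a given mark before the next one with probability at most $e^{-2\Lambda}$.

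A fall of more than $\lambda S$ from any time forces one of these two events at the preceding mark. There are at most $1+\Lambda e^\Lambda/\zeta$ marks. Since $\lambda'u/v'>1$, the union bound tends to zero. ∎

### B. Proof of Lemma 2

If $v=0$, then $J=1$ and the $\xi_t$ vanish, so the event is empty for large $N$. Let $v>0$, and put $\kappa\triangleq\max(0,1-\eta/v)$ and $\kappa'\triangleq(1+\kappa)/2<1$.

We have $J\sim v\Lambda e^\Lambda/2$. The windows have length $(2+o(1))S^2/(v\Lambda)\gg\log N$. By Hoeffding's inequality, with probability $1-o(1)$ every window sum has conditional variance $(2+o(1))S^2/\Lambda$. Fix such a value of $\Gamma$. We may assume $\sum_jd_j\le\kappa JS$, since otherwise the event fails.

If some $d_j\le-2S$, that window sum must be at least $S-o(S)$. By Chebyshev's inequality, this has probability $O(1/\Lambda)$.

Otherwise the numbers $d_j+2S$ are positive, with average at most $(2+\kappa)S$. At least $(1-\kappa)J/6$ windows then have $d_j\le\kappa'S$. We use Kolmogorov's lower exponential bound [17, Th. 5.2.2]. It states that a sum of independent, centered, uniformly bounded variables with total variance $s^2$ is below $-xs$ with probability at least $e^{-(1+o(1))x^2/2}$, uniformly as $x\to\infty$ and $x/s\to0$.

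Here $xs=\kappa'S+S'$, so $x^2\sim(1+\kappa')^2\Lambda/2$ and $x/s=O(\Lambda/S)\to0$. Each of these windows thus violates its inequality with probability at least $e^{-\kappa''\Lambda}$, for a constant $\kappa''<1$. The windows are independent given $\Gamma$, so the probability of no violation is at most
$$\exp\big(-(1-\kappa)Je^{-\kappa''\Lambda}/6\big)\to0.\qquad∎$$

## Appendix B: Proof of Lemma 8

We use the entropic approach to reverse hypercontractivity [18]. Fix $x$, and let $P=p_{YZ|X=x}$ have marginals $P_Y$ and $P_Z$. We claim that any laws $Q_Y\ll P_Y$ and $Q_Z\ll P_Z$ have a coupling $Q$ with
$$\mathbb D(Q\|P)\le c_0\big(\mathbb D(Q_Y\|P_Y)+\mathbb D(Q_Z\|P_Z)\big),\tag{11}$$
where $\mathbb D$ denotes relative entropy.

Near $(P_Y,P_Z)$, take $Q=P+(Q_Y-P_Y)P_Z+P_Y(Q_Z-P_Z)$, which is nonnegative by regularity. Its $\chi^2$-divergence from $P$ is $O(\|Q_Y-P_Y\|_1^2+\|Q_Z-P_Z\|_1^2)$, so Pinsker's inequality gives (11). Elsewhere, take $Q=Q_YQ_Z$. The left side of (11) is then bounded by regularity, while the sum on the right is bounded away from zero. Since $\mathcal X$ is finite, one constant $c_0\ge1$ serves for all $x$.

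Now fix $X^{1:N}$, and assume that $\mathcal A$ and $\mathcal B$ have positive probability. Consider the law of $Y^{1:N}$ conditioned on $\mathcal A$ and the law of $Z^{1:N}$ conditioned on $\mathcal B$. Couple them one coordinate at a time, applying (11) to the two conditional laws given their respective pasts. By the chain rule, the divergence of this coupling from the source law is at most
$$c_0\Big(\log\frac1{\mathbb P[\mathcal A]}+\log\frac1{\mathbb P[\mathcal B]}\Big).$$
The coupling is supported on $\mathcal A\times\mathcal B$, so the same divergence is at least $\log(1/\mathbb P[\mathcal A\times\mathcal B])$. ∎

## References

[1] R. A. Chou, M. R. Bloch, and E. Abbe, "Polar coding for secret-key generation," *IEEE Trans. Inf. Theory*, 2015; arXiv:1305.4746.

[2] U. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, 1993.

[3] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, 1993.

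[4] M. Hayashi, H. Tyagi, and S. Watanabe, "Secret key agreement: General capacity and second-order asymptotics," *IEEE Trans. Inf. Theory*, 2016; arXiv:1411.0735.

[5] H. Tyagi and S. Watanabe, "Converses for secret key agreement and secure computing," *IEEE Trans. Inf. Theory*, 2015.

[6] W. Yang, R. F. Schaefer, and H. V. Poor, "Wiretap channels: Nonasymptotic fundamental limits," *IEEE Trans. Inf. Theory*, 2019; arXiv:1706.03866.

[7] Z. Bar-Yossef, O. Reingold, R. Shaltiel, and L. Trevisan, "Streaming computation of combinatorial objects," *Proc. IEEE Conf. Computational Complexity*, 2002.

[8] Y. Dodis, S. Guo, N. Stephens-Davidowitz, and Z. Xie, "Online linear extractors for independent sources," *Proc. Information-Theoretic Cryptography*, 2021.

[9] C.-Y. Luan, C.-K. Pan, X. Zhang, and X. Zhang, "Stream randomness extraction against quantum side information," arXiv:2605.09556.

[10] L. Boczkowski, I. Kerenidis, and F. Magniez, "Streaming communication protocols," arXiv:1609.07059.

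[11] G. Bertoni, J. Daemen, M. Peeters, and G. Van Assche, "Duplexing the sponge: Single-pass authenticated encryption and other applications," *Proc. Selected Areas in Cryptography*, 2011.

[12] G. D. Forney, Jr., "Convolutional codes II: Maximum-likelihood decoding," *Information and Control*, 1974.

[13] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, 2014.

[14] D. L. Iglehart, "Extreme values in the GI/G/1 queue," *Ann. Math. Statist.*, 1972.

[15] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, 2013.

[16] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge Univ. Press, 2011.

[17] W. F. Stout, *Almost Sure Convergence*, Academic Press, 1974.

[18] S. Kamath, "Reverse hypercontractivity using information measures," *Proc. Allerton Conf.*, 2015.
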